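# How Evenly Can a Hull Initialization Place Its Neurons?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hull initialization lets the edge of each ReLU neuron pass through a random point in the convex hull of the data. In one dimension this gives uniformly distributed knots. We determine how much of this uniformity survives in dimension $d$ if the distribution of the random point is chosen optimally. For $n$ samples, the fraction of uniformly placed neurons that can be guaranteed is at least $1/d$ if $d\le 3$. If $d\ge4$, it equals $n^{-(d-3)/(d-1)}$ up to absolute constants. The reciprocal of this fraction is exactly the price paid in the squared RKHS norm of the layer. Finally, the spatial density of the edges can be made constant if and only if $d\le3$, while convex combinations of three samples always make it constant up to a factor of $\sqrt2$.

## 1 Introduction

A ReLU neuron $h(x)=|\langle a,x\rangle+b|_+$ is nonlinear only along its *edge* $\{x:\langle a,x\rangle+b=0\}$, which for $d=1$ is called its *knot*. Steinwart [15] showed that the usual choices of $b$ crowd the edges around the origin, and he asked for an initialization that spreads them over the data. For $d=1$ he draws the knot uniformly from the range of the samples. For $d>1$ he lets the edge pass through a random point of their convex hull. A version of this strategy is now part of the RealMLP architecture [9].

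However, as Bertrand's paradox illustrates, a hyperplane through a uniform point is not a uniform hyperplane. The edges of random networks have been counted and measured for prescribed rules, see e.g. [7, 8, 13]. To our knowledge it has not been asked which distribution the random point should have, or what the best one can achieve. The goal of this paper is to answer these questions.

Throughout, $d\ge2$, and $D=(x_1,\dots,x_n)$ is a data set in $\mathbb R^d$ whose convex hull $K:=\operatorname{co}D$ has interior points. The weight vector $a\ne0$ is random, and we assume that the measure
$$\nu(A):=\mathbb E\bigl[\|a\|^2\,\mathbf 1_A(a/\|a\|)\bigr],\qquad A\subset\mathbb S^{d-1},$$
has a continuous, strictly positive density $\rho$. This covers the normal, uniform, **sphere**, and **ball** weights of [15].

An *anchor distribution* is a probability measure $\mu$ on $K$. The associated *hull initialization* draws $x^\star\sim\mu$ independently of $a$ and sets $b:=-\langle a,x^\star\rangle$. In [15], the uniform distribution on $K$ is proposed as an ideal choice, and two cheap substitutes are used:

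- **hull +N** takes a uniform point in the convex hull of $N$ random samples, which we take to be drawn without replacement.
- **hull −5** does the same with $N$ uniform on $\{1,\dots,5\}$.

Given $a$, the neuron only sees the projected samples $\langle a,x_j\rangle$, and its knot is $\langle a,x^\star\rangle$. We write
$$I_a:=\bigl[\min_j\langle a,x_j\rangle,\ \max_j\langle a,x_j\rangle\bigr].$$
Moreover, $\mathcal U_a$ denotes the uniform distribution on $I_a$, and $\mu_a$ denotes the distribution of $\langle a,x^\star\rangle$.

The exact analogue of the one-dimensional strategy is the *uniform rule* $-b\sim\mathcal U_a$, which is also how extremely randomized trees [6] draw their thresholds. It requires a pass through all samples for every neuron, and it is not a hull initialization. This leads to two questions:

**Q1.** What fraction of the neurons of a hull initialization can be made to follow the uniform rule?

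**Q2.** Can the edges at least have a constant spatial density on $K$?

In Section 2 we give **Q1** an exact meaning in terms of function spaces and treat simplices and $d\le3$. Section 3 contains the general case, and Section 4 answers **Q2**. The proofs are in Section 5. The results (A.1)–(A.5) that we take from the literature are stated in the appendix.

## 2 The simplest cases: Simplices and data of dimension at most three

**Definition 2.1.** The *uniform fraction* $\gamma(D,\mu)$ is the largest $p\in[0,1]$ such that $\mu_a\ge p\,\mathcal U_a$ holds, as measures, for all $a\neq0$.

This quantity does not depend on the weight distribution, and it is invariant under invertible affine maps applied to $D$ and $\mu$.

To see what it measures, let $k_\mu(x,x'):=\mathbb E\,h(x)h(x')$ be the kernel of an infinitely wide hull-initialized layer, and let $H_\mu$ be its reproducing kernel Hilbert space (RKHS) on $K$. Recall that $m$ random neurons with suitable output weights approximate $f\in H_\mu$ at $x$ with mean squared error at most $\|f\|_{H_\mu}^2k_\mu(x,x)/m$. For the uniform rule we write $k_{\mathcal U}$ and $H_{\mathcal U}$. Kernels with uniformly distributed biases are studied in [2].

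**Theorem 2.2.** *For $p\in(0,1]$ the following statements are equivalent:*

*i) We have $p\le\gamma(D,\mu)$.*

*ii) The distribution of $(a,b)$ is a mixture in which the uniform rule has weight $p$.*

*iii) We have $H_{\mathcal U}\subset H_\mu$, and $\|f\|_{H_\mu}^2\le p^{-1}\|f\|^2_{H_{\mathcal U}}$ for all $f\in H_{\mathcal U}$.*

*Moreover, if $\gamma(D,\mu)=0$, then $H_{\mathcal U}\not\subset H_\mu$.*

By *ii)*, a layer of width $m$ contains on average $\gamma m$ neurons drawn by the uniform rule. By *iii)*, the remaining neurons cannot improve the factor $1/\gamma$ in the RKHS norm.

**Example 2.3 (Uniform anchors and hull +5).** Choose $a$ such that $\langle a,\cdot\rangle$ has a unique maximizer $v$ on $K$. For every polytope $P\subset K$ of dimension at least two, the cap $\{x\in P:\langle a,v-x\rangle\le\varepsilon\}$ has relative volume $O(\varepsilon^2)$. In contrast, $\gamma>0$ requires a mass of order $\varepsilon$. Hence the uniform distribution on $K$ has $\gamma=0$. The same holds for **hull +5** if no three samples are collinear.

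Two samples do better.

**Proposition 2.4.** *The strategy **hull +2** always satisfies $\gamma\ge2/n$. If $K$ is a simplex and $n=d+1$, then no anchor distribution achieves more.*

In particular, **hull −5** has $\gamma\ge 2/(5n)$. Our next result shows that in low dimensions the dependence on $n$ can be removed.

**Theorem 2.5.** *Let $d\in\{2,3\}$, and choose coordinates in which the unit ball is the ellipsoid of largest volume in $K-K$. Pick a one-dimensional face of $K$ with probability proportional to its length if $d=2$, and to its length times its exterior dihedral angle if $d=3$. Let $\mu$ be the distribution of a uniform point on this face. Then*
$$\gamma(D,\mu)\ge 1/d .$$

By Proposition 2.4, the constant $1/d$ cannot be replaced by anything larger than $2/(d+1)$.

**Remark 2.6 (Planks).** The closest earlier work we know belongs to convex geometry. By Archimedes' theorem, all projections of the uniform distribution on $\mathbb S^2$ are uniform. Gardner [5] studied measures on convex bodies with exactly uniform projections in prescribed directions, and showed that they need not exist. Falconer [4] considered functions in the plane whose line integrals are bounded from below.

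Bezdek and Litvak [3] treated the dual problem of packing planks and cylinders. They used disjoint caps to build packings of the ball with unbounded total width for $d\ge4$. Part *ii)* of the next theorem is a finite version of this idea. We know of no earlier counterpart of the case $d=3$ above, or of part *i)* below.

## 3 The general situation

For $d\ge4$ no analogue of Theorem 2.5 holds. The next theorem determines the exact order of the loss, simultaneously in $n$ and $d$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all $d\ge4$ and $n\ge d+1$, the following statements are true:*

*i) For every data set $D$ with $n$ samples there is an anchor distribution $\mu$ with*
$$\gamma(D,\mu)\ge c\,n^{-\frac{d-3}{d-1}}.$$

*ii) If the samples are independent and uniform on $\mathbb S^{d-1}$, then with probability at least $1-4/n$ every anchor distribution $\mu$ satisfies*
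$$\gamma(D,\mu)\le 32\,n^{-\frac{d-3}{d-1}}.$$

Together with Theorem 2.2, this answers **Q1**. In the worst case, the best hull initialization inflates squared RKHS norms by a factor of order $n^{(d-3)/(d-1)}$, and this worst case is typical for data on a sphere.

For $n\le2^{d-1}$, the bound in *ii)* is at most $128/n$. In this range the cheap strategy **hull +2** is therefore worst-case optimal up to a factor of $64$.

Note that the multiscale construction behind *i)* would lose a factor of $\log n$ for $d=3$, since there all scales contribute equally. This is why Theorem 2.5 needs a different argument.

## 4 The density of the edges

In this section the weights are rotation invariant. For a probability measure $\mu$ we write
$$U^\mu(x):=\int\frac{d\mu(z)}{\|x-z\|},\qquad \mathcal E(\mu):=\int U^\mu\,d\mu$$
for its Coulomb potential and its energy. The following lemma identifies the expected edge area per unit volume, which is the measure of local complexity used in [7].

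**Lemma 4.1.** *There is a constant $c_d>0$ such that, for every Borel set $B\subset\mathbb R^d$, the expected $(d-1)$-dimensional area of the edge inside $B$ equals $c_d\int_BU^\mu(x)\,dx$.*

We therefore measure the unevenness of the edges by
$$\kappa(D,\mu):=\sup_KU^\mu\big/\inf_KU^\mu .$$
By Lemma 5.1, essential suprema and infima give the same value.

**Example 4.2 (Uniform anchors).** Let $T\subset\mathbb R^{d-1}$ be a simplex containing $0$. Let $K$ be the convex hull of $0$ and $\{1\}\times\varepsilon T$, and let $\mu$ be uniform on $K$. The first coordinate $S$ of the anchor has density $d\,s^{d-1}$ on $[0,1]$, so $U^\mu(0)\le\mathbb E S^{-1}\le2$. On the other hand, $U^\mu(e_1/2)$ increases to $\mathbb E|S-1/2|^{-1}=\infty$ as $\varepsilon\to0$. Thus $\kappa$ can be arbitrarily large, already in the plane.

A better choice is the *equilibrium distribution* $\mu_K$, that is, the minimizer of $\mathcal E$ among all anchor distributions.

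**Theorem 4.3.** *The following statements are true:*

*i) The distribution $\mu_K$ is supported on the two-dimensional faces of $K$. In particular, each of its anchors is a convex combination of at most three samples.*

*ii) We have $\kappa(D,\mu_K)\le\sqrt2$.*

*iii) If $d\le3$, then $\mu_K$ is the unique anchor distribution with $\kappa=1$.*

*iv) If $d\ge4$, then every anchor distribution has $\kappa>1$. Moreover, no constant smaller than $\sqrt2$ can be achieved for all $d$ and $D$.*

With $2$ in place of $\sqrt2$, the upper bound behind *ii)* is Ugaheri's maximum principle [10, Theorem 1.5]. Our proof adapts an argument of Fekete and Meijer [16] for sums of distances.

Our last result shows that three samples are necessary, and that **Q1** and **Q2** pull in opposite directions.

**Proposition 4.4.** *We have $\kappa(D,\mu)=\infty$ whenever $\mu$ gives positive mass to a line segment, and also whenever $\gamma(D,\mu)>0$.*

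The uniform rule has a constant edge density on $K$ and trivially has uniform knots. The conflict is thus caused by drawing the anchor independently of the weights.

Let us summarize our findings:

- To imitate the uniform rule, anchors on segments are effective. The price is a constant for $d\le3$ and of order $n^{(d-3)/(d-1)}$ for $d\ge4$.
- To make the edge density even, anchors on triangles are effective. The price is $1$ for $d\le3$ and at most $\sqrt2$ for $d\ge4$.
- No hull initialization achieves both.

The anchor distributions constructed here put no mass on the vertices of $K$, so their neurons are almost surely fully active in the sense of [15]. We do not know the best constants in Theorem 2.5. We also make no claim about efficiently computing the distributions of Theorems 3.1 and 4.3, or about training the hidden weights.

## 5 Proofs

### 5.1 Proofs for Section 2

**Proof of Theorem 2.2.** *i) ⇒ ii).* Given $a$, the variable $-b$ has distribution $\mu_a$ under the hull initialization and $\mathcal U_a$ under the uniform rule. It remains to integrate $\mu_a\ge p\,\mathcal U_a$ over $a$.

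*ii) ⇒ iii).* The kernel $k_\mu-pk_{\mathcal U}$ is the integral of $h(x)h(x')$ against a non-negative measure. It is thus positive semi-definite, and (A.1) applies.

*iii) ⇒ i).* For a unit vector $u$ and a complex-valued $\psi\in C_c^\infty(\operatorname{int}K)$ we write
$$R\psi(u,t):=\int_{u^\perp}\psi(tu+y)\,dy.$$
As in [12], integration by parts gives
$$\int\Delta\psi(x)\,|\langle u,x\rangle-t|_+\,dx=R\psi(u,t).$$
By (A.1), the continuous kernel $k_\mu-pk_{\mathcal U}$ is positive semi-definite. Testing it with $\Delta\psi$ yields
$$\iint|R\psi(u,t)|^2\,d\mu_u(t)\,d\nu(u)\ \ge\ p\iint|R\psi(u,t)|^2\,d\,\mathcal U_u(t)\,d\nu(u).\tag{1}$$

We apply this to oscillating bumps. Fix a unit vector $\omega$ and a real $\chi\in C_c^\infty(\operatorname{int}K)$, and set $\psi_\lambda(x):=\chi(x)e^{i\lambda\langle\omega,x\rangle}$. Let $(\eta_u)$ denote either $(\mu_u)$ or $(\mathcal U_u)$. We claim that
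$$\lim_{\lambda\to\infty}\lambda^{d-1}\iint|R\psi_\lambda|^2\,d\eta_u\,d\nu(u)=(2\pi)^{d-1}\bigl(\rho(\omega)+\rho(-\omega)\bigr)\int R(\chi^2)(\omega,t)\,d\eta_\omega(t).\tag{2}$$

To prove this, we define, for $v\in u^\perp$,
$$F(u,t,v):=\int_{u^\perp}\chi(tu+y)e^{i\langle v,y\rangle}\,dy .$$
This function is continuous and vanishes for large $|t|$. Integration by parts shows $|F(u,t,v)|\le C(1+\|v\|)^{-d}$, uniformly in $u$ and $t$. Moreover,
$$|R\psi_\lambda(u,t)|=|F(u,t,v)|\qquad\text{for }v:=\lambda(\omega-\langle\omega,u\rangle u).$$
Consequently, the directions $u$ whose angle to both $\omega$ and $-\omega$ exceeds $\pi/4$ contribute only $O(\lambda^{-d-1})$ to the expression under the limit in (2).

We parametrize the remaining directions near $\omega$ by
$$u=\sqrt{1-\|\zeta\|^2/\lambda^2}\;\omega+\zeta/\lambda,\qquad \zeta\in\omega^\perp,\quad \|\zeta\|\le\lambda/\sqrt2 .$$
The surface element is $\lambda^{1-d}(1-\|\zeta\|^2/\lambda^2)^{-1/2}d\zeta$, and we have $\|v\|=\|\zeta\|$. For fixed $\zeta$ and $\lambda\to\infty$, we have $u\to\omega$, $v\to-\zeta$, and $\eta_u\to\eta_\omega$ weakly. By dominated convergence and Plancherel's theorem, the contribution of these directions tends to
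$$\rho(\omega)\int\!\!\int_{\omega^\perp}|F(\omega,t,-\zeta)|^2\,d\zeta\,d\eta_\omega(t)=(2\pi)^{d-1}\rho(\omega)\int R(\chi^2)(\omega,t)\,d\eta_\omega(t).$$
Since $\int|R\psi_\lambda(u,t)|^2d\eta_u(t)$ is even in $u$, the directions near $-\omega$ give the same limit with $\rho(-\omega)$ in place of $\rho(\omega)$. This shows (2).

Now let $\varphi\in C_c^\infty(\operatorname{int}I_\omega)$ be real. Choose a real $\chi_0\in C_c^\infty(\operatorname{int}K)$ such that $G:=R(\chi_0^2)(\omega,\cdot)$ is positive on the support of $\varphi$. For
$$\chi(x):=\chi_0(x)\cdot(\varphi\,G^{-1/2})(\langle\omega,x\rangle)$$
we have $R(\chi^2)(\omega,\cdot)=\varphi^2$. Hence (1) and (2) give $\int\varphi^2d\mu_\omega\ge p\int\varphi^2d\,\mathcal U_\omega$. As $\varphi$ was arbitrary and $\mathcal U_\omega$ has no atoms, we obtain $\mu_\omega\ge p\,\mathcal U_\omega$.

Finally, if $H_{\mathcal U}\subset H_\mu$, then (A.1) shows that *iii)* holds for some $p>0$, and so $\gamma(D,\mu)>0$. ∎

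**Proof of Proposition 2.4.** Let $t\in I_a$ differ from all $\langle a,x_j\rangle$. If $k$ samples project below $t$, then $k(n-k)\ge n-1$ pairs of samples straddle $t$. The projection of the uniform distribution on each of the corresponding segments has density at least $1/|I_a|$ at $t$. Consequently,
$$\mu_a\ge(n-1)\tbinom n2^{-1}\mathcal U_a=\tfrac2n\,\mathcal U_a.$$

If $K$ is a simplex, then each barycentric coordinate is an affine function with range $[0,1]$ on $K$. Its $\mu$-expectation is thus at least $\gamma/2$. These $n$ coordinates sum to one, and hence $\gamma\le2/n$. ∎

**Proof of Theorem 2.5.** For a one-dimensional face $e$, let $\ell_e$ be its length and $\tau_e$ a unit vector along it. Let $\alpha_e$ be its exterior dihedral angle if $d=3$, and set $\alpha_e:=\pi$ if $d=2$. We write $M:=\sum_e\alpha_e\ell_e$.

Fix a unit vector $u$ and a $t\in I_u$ such that $E:=\{x:\langle u,x\rangle=t\}$ contains no vertex of $K$. The absolutely continuous part of $\mu_u$ has the density
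$$\frac1M\sum_{e\cap E\ne\emptyset}\frac{\alpha_e}{|\langle u,\tau_e\rangle|}\tag{3}$$
at $t$. Our first goal is to show that the sum in (3) is at least $2\pi$. For $d=2$ this holds because $E$ crosses two sides of $K$.

For $d=3$, the set $K\cap E$ is a convex polygon with vertices $e\cap E$. Its exterior angles $\theta_e$ sum to $2\pi$. The outer normals of its sides are the orthogonal projections of the corresponding facet normals of $K$ onto $u^\perp$. Hence its normal cone at $e\cap E$ is the image of the normal cone of $K$ at $e$ under the projection $\tau_e^\perp\to u^\perp$.

The normal cone of $K$ at $e$ is a sector of angle $\alpha_e$, and the projection has singular values $1$ and $s:=|\langle u,\tau_e\rangle|\in(0,1]$. The polar angle of $(\cos\phi,s\sin\phi)$ has the derivative
$$\frac{s}{\cos^2\phi+s^2\sin^2\phi}\le\frac1s .$$
Therefore $\theta_e\le\alpha_e/|\langle u,\tau_e\rangle|$, and summing over $e$ gives the claim.

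It remains to bound $M$. The width $|I_u|$ is the support function of $K-K$. By (A.2) we thus have $|I_u|\ge1$, $|I_{\pm v_j}|=1$, and $u=\sum_jc_j\langle u,v_j\rangle v_j$. Sublinearity gives
$$|I_u|\le\sum_jc_j|\langle u,v_j\rangle| .$$
Let $\xi$ be uniform on $\mathbb S^{d-1}$. Averaging over $u$ shows that the mean width of $K$ satisfies $\bar w\le d\,\mathbb E|\xi_1|$. Since $\mathbb E|\xi_1|$ equals $2/\pi$ for $d=2$ and $1/2$ for $d=3$, (A.3) yields in both cases
$$M=2\pi\,\bar w/\mathbb E|\xi_1|\le2\pi d.$$
Thus (3) is at least $1/d\ge1/(d\,|I_u|)$. ∎

### 5.2 Proofs for Section 3

**Proof of Theorem 3.1.** *i).* We may assume that the centroid of $K$ is $0$. We write $q:=(d-1)/2\ge3/2$ and $\delta:=n^{-1/q}$, so that
$$n\delta=\delta^{1-q}=n^{(d-3)/(d-1)}.$$
By (A.4) there is an absolute constant $A\ge1$ such that, for each $j\ge1$, some set $V_j\subset K$ satisfies
$$|V_j|\le(A4^j)^q\qquad\text{and}\qquad(1-4^{-j})K\subset\operatorname{co}V_j .$$
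The inclusion also holds for $V_0:=\{0\}$. Let $J\ge1$ be the smallest integer with $A4^J\ge1/\delta$, and replace $V_J$ by the set of samples.

For $1\le j\le J$ and $v\in V_j$, we consider the image of the Lebesgue measure on $[1-4^{1-j},1]$ under $s\mapsto sv$. Let $\tilde\mu$ be the sum of all these measures. It lives on $K$. Since $4^{q-1}\ge2$, and since $A4^j<1/\delta$ for $1\le j<J$, its total mass satisfies
$$M=\sum_{j=1}^J|V_j|\,4^{1-j}\le4A\sum_{j=1}^{J-1}(A4^j)^{q-1}+4n4^{-J}\le8A\delta^{1-q}+4An\delta=12A\,n\delta .$$

Now fix $a\ne0$ and $0<t<\max I_a$. Let $j$ be the smallest index for which some $v\in V_j$ satisfies $\langle a,v\rangle>t$. Then $1\le j\le J$. Since $(1-4^{1-j})v\in\operatorname{co}V_{j-1}$, the minimality of $j$ gives
$$(1-4^{1-j})\langle a,v\rangle\le t<\langle a,v\rangle .$$
The summand belonging to $(j,v)$ therefore has projected density $1/\langle a,v\rangle\ge1/|I_a|$ at $t$. Negative $t$ are covered by considering $-a$.

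Hence the projection of $\tilde\mu$ dominates $\mathcal U_a$, and $\mu:=\tilde\mu/M$ satisfies the assertion with $c=1/(12A)$.

*ii).* Let $r:=n^{-1/(d-1)}<1$. For $\theta\le\pi/2$, the substitution $\sin\phi=s\sin\theta$ shows
$$\int_0^\theta\sin^{d-2}\phi\,d\phi=\sin^{d-1}\theta\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2\sin^2\theta}}\le\sin^{d-1}\theta\int_0^{\pi/2}\sin^{d-2}\phi\,d\phi .$$
Consequently, two samples have distance less than $r$ with probability at most $r^{d-1}/2=1/(2n)$. By rotation invariance, these events are pairwise independent. The number of close pairs thus has mean and variance at most $n/4$. By Chebyshev's inequality it is at most $n/2$ with probability at least $1-4/n$.

On this event, we remove one sample from each close pair. This leaves $k\ge n/2$ samples, say $x_1,\dots,x_k$, with mutual distances at least $r$. We consider the caps
$$C_j:=\{x\in K:\langle x_j,x\rangle>1-r^2/8\},\qquad j=1,\dots,k.$$
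They are disjoint. Indeed, a point $x\in C_i\cap C_j$ with $i\neq j$ would satisfy
$$\langle x_i+x_j,x\rangle>2-r^2/4\ge\sqrt{4-r^2}\ge\|x_i+x_j\|,$$
which contradicts $\|x\|\le1$.

Moreover, we have $[1-r^2/2,1]\subset I_{x_j}\subset[-1,1]$, and hence $\mu(C_j)\ge\gamma r^2/16$. Summing over $j$ gives $1\ge\gamma\,nr^2/32$, which is the assertion. ∎

### 5.3 Proofs for Section 4

**Proof of Lemma 4.1.** By translating and integrating over $\mu$, it suffices to consider the anchor $0$. The expected edge area is then a rotation invariant measure, and its mass on the centered ball of radius $r$ is proportional to $r^{d-1}$. These two properties characterize the multiples of $\|x\|^{-1}dx$. ∎

**Lemma 5.1.** *For $x\in K$ and $t\in(0,1]$, let $\nu_t$ be the uniform distribution on $x+t(K-x)$. Then every anchor distribution $\mu$ satisfies $\int U^\mu d\nu_t\to U^\mu(x)$ as $t\to0$.*

**Proof.** If $U^\mu(x)=\infty$, the assertion follows from the lower semi-continuity of $U^\mu$. Otherwise, we have $\mu(\{x\})=0$.

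Since $d\ge2$, the function $z\mapsto\|z-x\|\,U^{\nu_1}(z)$ is bounded by some constant $C$. Scaling gives $U^{\nu_t}(z)\le C/\|z-x\|$ for all $t$. In addition, $U^{\nu_t}(z)\to1/\|z-x\|$ for $z\neq x$. Now apply dominated convergence to $\int U^\mu d\nu_t=\int U^{\nu_t}d\mu$. ∎

**Proof of Theorem 4.3.** We write $U:=U^{\mu_K}$ and $W:=\mathcal E(\mu_K)$. By (A.5) we have $U\le W$ on $\operatorname{supp}\mu_K$. The measures $\nu_t$ of Lemma 5.1 have finite energy, so (A.5) and this lemma give $U\ge W$ on all of $K$.

*i).* Suppose that some point of $\operatorname{supp}\mu_K$, say $0$, lies in the relative interior of a face of dimension at least three, where $K$ itself counts as a face. This face contains a two-dimensional sphere $S$ with center $0$ and some radius $r>0$.

For $z\in\mathbb R^d$, write its projection onto the span of $S$ as $\beta e$ with $\beta\ge0$ and $re\in S$. By Archimedes' theorem, the mean of $\|y-z\|^{-1}$ over $y\in S$ equals
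$$\frac1{2r}\int_{-r}^r\frac{ds}{\sqrt{\|z\|^2+r^2-2\beta s}}=\frac2{\|z+re\|+\|z-re\|}\le\frac1{\max\{\|z\|,r\}} .$$
We integrate this inequality against $\mu_K$. Since $U\ge W$ on $S$ and $\mu_K(\{\|z\|<r\})>0$, we obtain the contradiction
$$W\le\int\frac{d\mu_K(z)}{\max\{\|z\|,r\}}<U(0)\le W .$$
The second assertion follows from Carathéodory's theorem.

*ii).* For $\varepsilon>0$, the function
$$U_\varepsilon(x):=\int(\|x-z\|^2+\varepsilon^2)^{-1/2}d\mu_K(z)$$
is smooth and vanishes at infinity. After a translation we may assume that it attains its maximum at $0$.

We write $r_z^2:=\|z\|^2+\varepsilon^2$ and consider the probability measure $dP(z):=U_\varepsilon(0)^{-1}r_z^{-1}d\mu_K(z)$. The identity $\nabla U_\varepsilon(0)=0$ reads $\int z\,r_z^{-2}dP(z)=0$.

Let $y$ be a point of $\operatorname{supp}\mu_K$ closest to $0$, so that $\|y\|\le r_z$ on the support. Jensen's inequality gives
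$$W\ge U_\varepsilon(y)=U_\varepsilon(0)\int\Bigl(1-\frac{2\langle y,z\rangle}{r_z^2}+\frac{\|y\|^2}{r_z^2}\Bigr)^{-1/2}dP(z)\ge\frac{U_\varepsilon(0)}{\sqrt2}.$$
Letting $\varepsilon\to0$ shows $U\le\sqrt2\,W$ everywhere.

*iii).* For $d\le3$, (A.5) gives $U\le W$ everywhere, and so $U=W$ on $K$. Conversely, let $U^\mu$ be equal to a finite constant on $K$. Then
$$\mathcal E(\mu)=\int U^\mu d\mu_K=\int U\,d\mu=W,$$
and hence $\mu=\mu_K$.

*iv).* Let $\xi$ be uniform on $\mathbb S^{d-1}$ and $\phi_d(s):=\mathbb E\|e_1-s\xi\|^{-1}$. For $d\ge4$, the distributional Laplacian of $\|x\|^{-1}$ equals $-(d-3)\|x\|^{-3}<0$. Hence the spherical mean $\phi_d$ is strictly decreasing on $[0,\infty)$, with $\phi_d(0)=1$.

After translating and scaling, $K$ is contained in the unit ball and contains the concentric ball of some radius $s\in(0,1)$. For $z\in K\setminus\{0\}$ we have
$$\mathbb E\|s\xi-z\|^{-1}=\|z\|^{-1}\phi_d(s/\|z\|)\le\|z\|^{-1}\phi_d(s).$$
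Consequently, $\inf_KU^\mu\le\phi_d(s)\,U^\mu(0)$. Since $U^\mu$ is finite almost everywhere, we conclude that $\kappa(D,\mu)\ge1/\phi_d(s)>1$.

Finally, for each $d$ and $s<1$ there are data sets with this value of $s$. For $d\to\infty$ we have $\xi_1\to0$ in probability, and bounded convergence gives $1/\phi_d(s)\to\sqrt{1+s^2}$. Letting $s\to1$ completes the proof. ∎

**Proof of Proposition 4.4.** Since $\inf_KU^\mu<\infty$, it suffices to show that $U^\mu$ is unbounded on $K$.

First assume that $\mu$ gives mass $m>0$ to a segment of length $\ell>0$. We cut the segment into $\lceil\ell/r\rceil$ pieces of length at most $r$. The Cauchy–Schwarz inequality then gives
$$\mu\otimes\mu(\{\|x-z\|\le r\})\ge m^2/\lceil\ell/r\rceil .$$
This implies
$$\mathcal E(\mu)=\int_0^\infty r^{-2}\,\mu\otimes\mu(\{\|x-z\|\le r\})\,dr=\infty ,$$
and so $U^\mu$ is unbounded on $K$.

Now assume $\gamma>0$, and let $v$ be a vertex of $K$. Since $K$ is a polytope, there is an $a$ with $\langle a,v-z\rangle\ge\|v-z\|$ for all $z\in K$. Therefore
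$$U^\mu(v)\ge\int\frac{d\mu(z)}{\langle a,v-z\rangle}\ge\frac\gamma{|I_a|}\int_0^{|I_a|}\frac{ds}s=\infty.\qquad∎$$

## Appendix: Results from the literature

**(A.1)** (Aronszajn [1].) Let $H_1,H_2$ be RKHSs on the same set, with kernels $k_1,k_2$, and let $p>0$. Then $k_1-pk_2$ is positive semi-definite if and only if $H_2\subset H_1$ and $\|f\|_{H_1}^2\le p^{-1}\|f\|_{H_2}^2$ for all $f\in H_2$. If $H_2\subset H_1$, then this holds for some $p>0$.

**(A.2)** (John's theorem, see [14].) Let the unit ball be the ellipsoid of largest volume in an origin-symmetric convex body $C\subset\mathbb R^d$. Then there are unit vectors $v_j$ and numbers $c_j>0$ with $\sum_jc_jv_jv_j^\top=\mathrm{Id}$ and $\sum_jc_j=d$, such that the support function of $C$ equals $1$ at each $\pm v_j$.

**(A.3)** (See [14].) A convex polygon with mean width $\bar w$ has perimeter $\pi\bar w$. A convex polytope in $\mathbb R^3$ with mean width $\bar w$ satisfies $\sum_e\alpha_e\ell_e=4\pi\bar w$, where $\ell_e$ and $\alpha_e$ are the lengths and exterior dihedral angles of its one-dimensional faces.

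**(A.4)** (Naszódi, Nazarov, and Ryabogin [11].) There is an absolute constant $C$ with the following property. For every convex body $K\subset\mathbb R^d$ with centroid $0$ and every $\varepsilon\in(0,1/2)$, there is a polytope $P$ with at most $C^d\varepsilon^{-(d-1)/2}$ vertices and $(1-\varepsilon)K\subset P\subset K$.

**(A.5)** (Frostman, see [10, Ch. II, §1 and Theorem 1.10].) Let $K\subset\mathbb R^d$, $d\ge2$, be compact with interior points. Then $\mathcal E$ has a unique minimizer $\mu_K$ among the probability measures on $K$, and $W:=\mathcal E(\mu_K)$ is finite. We have $U^{\mu_K}\le W$ on $\operatorname{supp}\mu_K$, and $\int U^{\mu_K}d\eta\ge W$ for every probability measure $\eta$ on $K$ of finite energy. If $d\le3$, then $U^{\mu_K}\le W$ on $\mathbb R^d$.
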